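# Learning Fixed-Size ReLU QoE Models from Paid, Aggregated Ratings: Minimax Regret up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—An application may switch among deep neural networks (DNNs) many times in a session, while its user gives at most one rating for the whole session, and each request for a rating has a cost. This paper determines how well Quality of Experience (QoE) can be optimized from such feedback. We assume that the mean QoE is a ReLU network of a $d$-dimensional context, with a fixed architecture, bounded weights, and at least $\lfloor d/2\rfloor+5$ first-layer units. Each of $T$ sessions has at most $K$ contexts, which do not react to decisions made in that session. A rating is a noisy average of the session's QoE values and costs $\lambda\in[0,T]$. Up to logarithmic factors and architecture-dependent constants, the minimax sum of regret and solicitation cost is

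$$\min\Big\{\sqrt{KT},\;T^{\frac{d+2}{d+4}}\Big\}+\min\Big\{\big(\lambda K^{1-\frac1d}T^2\big)^{\frac13},\;\lambda^{\frac2{d+5}}T^{\frac{d+3}{d+5}}\Big\}.$$

Aggregation therefore subjects even a constant-size network to the curse of dimensionality. The rate is attained by *patchwork sampling*, which follows independently sampled networks in different regions of the context space. We also prove that, for $K\ge T$ and constant $\lambda>0$, NeuralUCB with a fixed-size predictor updated between sessions misses this rate by a power of $T$, however it is trained and whenever it solicits.

## I. Introduction

A device that runs deep learning inference can often choose among several DNNs with different accuracy, delay and energy use. The best choice depends on the user and on the circumstances. Bai, Chen, Ren and Xu [1] formulated this choice as a contextual bandit problem in which a small neural network predicts QoE and NeuralUCB [2] selects the DNN. They measured performance by the *m-regret*, which is the lost QoE plus the cost of the ratings requested.

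For sessions that use a single DNN, they gave a solicitation scheme with a stated m-regret of $O(T^{2/3})$. They also observed that real sessions use many DNNs and yield only an *aggregated* rating. They proposed a refinement procedure for such ratings and suggested combining it with their solicitation scheme, but gave no regret bound for this setting. We determine the best possible one.

### A. Motivations

*1) Ratings are costly.* Surveys disturb the user. A designer needs to know how many are necessary and how often to send them.

*2) Ratings are aggregated.* Brightness, location and battery level change within a session. An application that follows these changes more closely makes more decisions per rating.

*3) QoE is nonlinear.* A linear model handles aggregation by averaging its feature vectors. For a network, errors at different contexts can cancel in the average, and it is unclear whether a small parameter count still implies fast learning.

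### B. Challenges and Contributions

The **first** challenge is to explore in a way that a single rating can detect. Independent random choices at each context average out over a long session. Following one network for the whole session is too coarse to reveal thin features of the QoE. The **second** challenge is that exploration lowers the QoE, and this loss must be balanced against the price of a rating without knowing the coming contexts. The **third** is to find small networks that hide from every exploration strategy.

Our contributions, all in the model of Section III, are as follows.

1) We determine the minimax m-regret up to logarithmic factors, jointly in the horizon, the session length and the price (Theorem 1). Table I shows two cases. The upper bound allows adversarial sessions, and the lower bound holds for independent uniform contexts.

2) We design patchwork sampling and a solicitation frequency that attain this rate (Theorem 2 and Proposition 1). We also obtain the optimal regret under a budget of ratings (Corollary 1).

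3) We show that standard selection rules are suboptimal (Theorem 4). With $K\ge T$ and a constant price, NeuralUCB, $\varepsilon$-greedy and inverse gap weighting have m-regret $\Omega(T^{(d+4)/(d+6)})$ if they use a fixed-size ReLU predictor that is updated between sessions. This exceeds $T^{2/3}$ even for $d=1$.

4) We show that the activation function matters. If the QoE is a fixed-size tanh network with bounded weights, then $T^{2/3}$ is attainable at a constant price for every session length, up to logarithms (Proposition 2).

**Table I.** Minimax m-regret, up to logarithmic factors.

| Price | Threshold $K_0$ | $K=1$ | $K\le K_0$ | $K\ge K_0$ |
|---|---|---|---|---|
| $\lambda=0$ | $T^{d/(d+4)}$ | $T^{1/2}$ | $(KT)^{1/2}$ | $T^{(d+2)/(d+4)}$ |
| $\lambda=1$ | $T^{d/(d+5)}$ | $T^{2/3}$ | $K^{(d-1)/(3d)}T^{2/3}$ | $T^{(d+3)/(d+5)}$ |

Section II reviews earlier work, and Section III states the model and the main theorem. Section IV presents the algorithm. Section V treats solicitation and the lower bounds, and Section VI concludes. Proofs are in the appendices.

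## II. Related Works

**Bandits with Costly Feedback.** The $T^{2/3}$ rate for paid observations goes back at least to Seldin et al. [3]. Efroni et al. [4] gave matching bounds under a query budget for multi-armed and linear bandits. In these models a query returns the reward of one decision, which corresponds to $K=1$.

**Aggregated Feedback.** Learning from one reward per trajectory or per segment has been analyzed for tabular and linear rewards [5], [6]. For slates with additive rewards, the estimator of [7] has variance linear in the number of slots under uniform exploration. General reward classes have been studied offline [8], [9] and online [10].

The closest of these works is that of Chen, Jia, Rakhlin and Xie [10]. They prove a sample complexity that is cubic in the episode length under a coverability assumption. They also separate outcome feedback from per-step feedback exponentially, in a two-step Markov decision process with generalized linear rewards. In our setting the contexts are exogenous and the number of actions is fixed, so short sessions are easy. We determine how the difficulty grows with the session length and where it stops growing.

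Learning from label proportions [11] is also related. There the learner takes no actions, and label noise is averaged within a bag. Here a rating has constant noise however long the session is.

**Techniques Used Here.** Our weight update is a form of Zhang's feel-good posterior [12]. A bonus measured relative to a played action also appears in [13]. We use the trace–rank inequality as Russo and Van Roy [14] do, and our partitions come from Chazelle's hierarchical cuttings [15], [16].

Our hard instances are ridge functions with vanishing moments, as in ridgelet analysis [17] and in the width lower bounds of Siegel and Xu [18]. Finite differences play a similar role in [19]. The factor $K^{1/2-1/(2d)}$ in Corollary 1 is the order of the discrepancy of half-spaces [19]–[21]. To our knowledge, the exploration scheme and the resulting rates are new.

## III. System Model and Main Result

### A. System Overview

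*1) QoE model.* Contexts lie in $\mathcal X=[0,1]^d$, and the candidate DNNs are $\mathcal M=\{1,\dots,M\}$, with $d\ge1$ and $M\ge2$. Fix a fully connected ReLU architecture with at least one hidden layer and a scalar affine output. Its input is $x$ together with the one-hot code of $m$. All weights and biases lie in $[-W,W]$, where $W\ge1$.

Let $\mathcal F$ be the set of these networks that map $\mathcal X\times\mathcal M$ into $[0,1]$. The user's mean QoE is an unknown $f^*\in\mathcal F$. Our lower bounds use the following condition.

**Assumption 1.** The first hidden layer has at least $\lfloor d/2\rfloor+5$ units.

The layer sizes $(8,16,8)$ used in [1] satisfy it for every $d\le7$.

*2) Sessions.* Session $t\le T$ consists of $K_t\le K$ segments. Segment $k$ has a context $x_t^k$ and a weight $w_t^k\ge0$, with $\sum_kw_t^k=1$. An adversary who knows $f^*$ and all earlier sessions fixes these before the session starts.

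The learner sees the contexts one at a time and selects $m_t^k\in\mathcal M$ after seeing $x_t^k$. The weights are revealed by the end of the session. This covers both the uniform and the sequence-aware weights of [1]. Define

$$F_t(f)=\sum_kw_t^kf(x_t^k,m_t^k),\qquad \Delta_t(f)=\sum_kw_t^k\max_mf(x_t^k,m)-F_t(f).$$

*3) Ratings.* After the session the learner chooses $Q_t\in\{0,1\}$. If $Q_t=1$, it pays $\lambda$ and receives a rating $r_t\in[0,1]$ with conditional mean $F_t(f^*)$. The learning regret and the m-regret are

$$R_T=\mathbb E\sum_t\Delta_t(f^*),\qquad \tilde R_T=R_T+\lambda\,\mathbb E\sum_tQ_t .$$

The minimax m-regret $\tilde R_T^*$ is the infimum over algorithms of the supremum over users, adversaries and rating distributions.

Throughout, $T\ge3$, $K\ge1$ and $0\le\lambda\le T$ are known to the learner. The positive constants $c$ and $C$ may change from line to line. They depend only on $d$, $M$, $W$ and the layer sizes.

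### B. Minimax m-Regret

Let $\Phi=\Phi_{\rm free}+\Phi_{\rm paid}$, where

$$\Phi_{\rm free}=\min\Big\{\sqrt{KT},\,T^{\frac{d+2}{d+4}}\Big\},\qquad \Phi_{\rm paid}=\min\Big\{\big(\lambda K^{1-\frac1d}T^2\big)^{\frac13},\,\lambda^{\frac2{d+5}}T^{\frac{d+3}{d+5}}\Big\}.$$

**Theorem 1 (Minimax m-regret).** *Under Assumption 1,*

$$\frac{c\,\Phi}{\sqrt{\log T}}\le\tilde R_T^*\le C\,\Phi\log^2T .$$

*The upper bound holds without Assumption 1.*

*Proof.* Combine Proposition 1 and Theorem 3 below. ∎

Once Assumption 1 holds, depth and width affect only the constants. Both bounds are governed by one spatial resolution. With $T/0=\infty$, put

$$n_0=\min\Big\{K^{\frac1d},\,T^{\frac1{d+4}},\,(T/\lambda)^{\frac1{d+5}}\Big\},\qquad\Psi=\sqrt{n_0^dT}+\big(\lambda n_0^{d-1}T^2\big)^{\frac13}.\tag{1}$$

The two terms of $\Psi$ are at most $\Phi_{\rm free}$ and $\Phi_{\rm paid}$, with equality if $n_0=K^{1/d}$. If $n_0<K^{1/d}$, one of them equals $T/n_0^2$, which is then at least $\max\{\Phi_{\rm free},\Phi_{\rm paid}\}$. Hence

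$$\Psi\le\Phi\le2\Psi,\qquad\text{and}\qquad T/n_0^2\le\Psi\ \text{ if }n_0<K^{1/d}.\tag{2}$$

## IV. Learning with Aggregated QoE

### A. Partitioning the Context Space

A hyperplane *crosses* a set if the set has points strictly on both sides of it. The algorithm uses three properties of the network class.

**Lemma 1.** *There is a constant $H$, depending only on the architecture, such that the following hold.*

*(a) Every $f(\cdot,m)$ with $f\in\mathcal F$ is $C$-Lipschitz.*

*(b) There is a set $\mathcal G\subseteq\mathcal F$ with $\log|\mathcal G|\le C\log T$ such that every $f\in\mathcal F$ is uniformly within $1/T$ of a member of $\mathcal G$.*

*(c) Every $f\in\mathcal F$ has a list of $H$ hyperplanes such that each $f(\cdot,m)$ is affine on every convex set that none of them crosses.*

*Proof.* See Appendix A. ∎

For $U\subseteq\mathcal X$, let $\mathcal B(U)$ be the set of $f\in\mathcal G$ for which some $f(\cdot,m)$ is not affine on $U$.

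**Lemma 2 (Adapted partitions).** *There are constants $\rho>1$ and $C_1\ge1$ with the following property. For every distribution $\nu$ on $\mathcal G$ and every integer $J\ge0$, there are nested partitions $\mathcal U_0=\{\mathcal X\},\mathcal U_1,\dots,\mathcal U_J$ of $\mathcal X$ such that*

$$|\mathcal U_j|\le C_1\rho^{jd},\qquad\nu(\mathcal B(U))\le C_1\rho^{-j}\quad\text{for all }U\in\mathcal U_j,$$

*and every cell of $\mathcal U_J$ has diameter at most $C_1\rho^{-J}$.*

*Proof.* See Appendix A. ∎

### B. Patchwork Sampling

Fix a resolution $n=\rho^J$. Given $\nu$ and its partitions, we group the segments of a session into *patches* at each of $J+2$ levels. Each patch $P$ has a set $\mathcal A_P\subseteq\mathcal G$ of eligible networks.

- At level $j\le J$, a patch consists of the segments whose contexts lie in one cell $U\in\mathcal U_j$. We set $\mathcal A_P=\mathcal B(U')\setminus\mathcal B(U)$, where $U'$ is the parent of $U$. At level $0$, read $\mathcal G$ for $\mathcal B(U')$.
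- At level $J+1$, a patch is a single segment if $K\le n^d$. Otherwise it consists of the segments in one cell of $\mathcal U_J$. In both cases $\mathcal A_P=\mathcal B(U)$, where $U\in\mathcal U_J$ contains the contexts of the patch.

A network is thus eligible at the first level where it becomes affine, or at the last level if it never does. For each segment, the sets $\mathcal A_P$ of its $J+2$ patches partition $\mathcal G$. At level $j$ we have

$$\nu(\mathcal A_P)\le\delta_j:=C_1\rho^{1-j}.$$

For any function $f$, let $m_f(x)$ be the least maximizer of $f(x,\cdot)$.

---

**Algorithm 1: Patchwork Sampling**

**Input:** resolution $n=\rho^J$ and solicitation frequency $p\in(0,1/n]$.

**Initialization:** $\nu_1$ is uniform on $\mathcal G$, and $\eta=\frac12\sqrt{p/(n^{d-1}T)}$.

For each session $t=1,\dots,T$:

1. Set $\bar f=\mathbb E_{f\sim\nu_t}f$, and build the partitions of Lemma 2 for $\nu_t$.
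2. Draw $Q_t\sim\mathrm{Bernoulli}(p)$. If $Q_t=0$, select $m_{\bar f}(x_t^k)$ in every segment.
3. If $Q_t=1$, draw a level $j$ uniformly from $\{0,\dots,J+1\}$.
   - Independently for each patch $P$ of level $j$, draw an *advisor* $\phi_P$. It equals $f\in\mathcal A_P$ with probability $\nu_t(f)/(2\delta_j)$, and equals $\bar f$ with the remaining probability.
   - Select $m_{\phi_P}(x_t^k)$ in each segment $k\in P$, and solicit $r_t$ at the end.
4. Update $\nu_{t+1}(f)\propto\nu_t(f)\exp\big(\eta\Delta_t(f)-\tfrac12Q_t(F_t(f)-r_t)^2\big)$.

---

An advisor can be drawn when its patch is first visited, so no future context is needed. The bonus $\eta\Delta_t(f)$ favors networks under which the learner is doing badly, and it is computed without a rating.

**Remark on complexity.** The algorithm keeps a weight for each of up to $T^C$ networks. It establishes the statistical limit and is not intended to run on a device in this form.

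### C. Performance Guarantee

**Theorem 2 (Learning regret of patchwork sampling).** *If $n\le\rho T$, then Algorithm 1 solicits $pT$ ratings in expectation, and*

$$R_T\le C\log^2T\,\sqrt{\frac{n^{d-1}T}{p}}+\frac{CT}{n^2}\,\mathbf 1\{K>n^d\}.$$

*Proof.* See Appendix B. ∎

The finest level has about $n^d$ patches, but only a fraction of about $1/n$ of the posterior is eligible in each. This gives the factor $n^{d-1}$. The last term arises because a network that bends inside a finest cell is still within $O(1/n)$ of a constant there.

## V. Feedback Solicitation

### A. Solicitation Frequency

**Proposition 1 (Solicitation scheme).** *Let $n$ be the least power of $\rho$ with $n\ge n_0$, and let*

$$p=\min\Big\{\frac1n,\ \Big(\frac{n^{d-1}}{\lambda^2T}\Big)^{1/3}\Big\}.$$

*Then Algorithm 1 has $\tilde R_T\le C\,\Phi\log^2T$.*

*Proof.* See Appendix C. ∎

At $\lambda=1$ and $K=1$, this is the frequency $T^{-1/3}$ of [1]. It grows with the session length as $K^{(d-1)/(3d)}T^{-1/3}$ and levels off at order $T^{-2/(d+5)}$.

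### B. Optimality

In the *uniform environment*, every session has $K$ equally weighted segments, all contexts are independent and uniform on $\mathcal X$, and ratings are Bernoulli.

**Theorem 3 (Lower bound).** *Under Assumption 1, every algorithm has $\tilde R_T\ge c\,\Phi/\sqrt{\log T}$ in the uniform environment for some $f^*\in\mathcal F$.*

*Proof.* See Appendix D. ∎

**Corollary 1 (Rating budget).** *Suppose Assumption 1 holds and the learner may solicit at most $B\in[1,T]$ ratings in expectation. Up to the same factors as in Theorem 1, the minimax learning regret is*

$$\Phi_{\rm free}+T\min\Big\{K^{\frac12-\frac1{2d}}B^{-\frac12},\ B^{-\frac2{d+3}}\Big\}.$$

*Proof.* See Appendix D. ∎

For long sessions, the loss per session due to the budget decays as $B^{-2/(d+3)}$, compared with $B^{-1/2}$ when $K=1$.

### C. Limits of Standard Selection Rules

Call an algorithm *$V$-regular* if it acts as follows. Before session $t$ it fixes a possibly random measurable function $\pi_t:\mathcal X\to[0,1]$ with total variation at most $V$ along every axis-parallel line. It then selects DNN 1 in segment $k$ with probability $\pi_t(x_t^k)$, independently across segments. Its training and its solicitation decisions are arbitrary.

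Consider NeuralUCB with a ReLU predictor of fixed size, whose parameters and confidence matrix change only between sessions. Its selection rule is a semialgebraic function of the context and of a fixed number of real parameters. On any line it therefore has a bounded number of monotone pieces, uniformly in those parameters [22, Ch. 3]. So it is $V$-regular with $V$ independent of $T$ and $K$.

The same argument covers $\varepsilon$-greedy, inverse gap weighting [23], and greedy selection with one sampled network per session. Training with the feedback refinement of [1] does not affect regularity.

**Theorem 4 (Regular rules are suboptimal).** *Suppose Assumption 1 holds, $K\ge T$, $1\le V\le T$ and $1/T\le\lambda\le T$. For every $V$-regular algorithm there is an $f^*\in\mathcal F$ such that, in the uniform environment,*

$$\tilde R_T\ge c\,(\lambda/V)^{\frac2{d+6}}\,T^{\frac{d+4}{d+6}}.$$

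*Proof.* See Appendix E. ∎

For $d=1$ and constant $\lambda$ and $V$, this is $T^{5/7}$, while patchwork sampling attains $T^{2/3}$ up to logarithms.

### D. Smooth QoE Models

**Proposition 2.** *Replace ReLU by tanh in the definition of $\mathcal F$. Then, for every $K$,*

$$\tilde R_T^*\le C(\log T)^{1+d/2}\big(\sqrt T+\lambda^{1/3}T^{2/3}\big).$$

*Proof.* See Appendix F. ∎

## VI. Conclusion

We determined, up to logarithmic factors, the minimax m-regret for learning a fixed-size ReLU QoE model from paid session ratings. At a constant price, the $T^{2/3}$ rate holds for all session lengths when $d=1$ and fails for long sessions when $d\ge2$. For long sessions, attaining the optimal rate requires exploration whose spatial complexity grows with the horizon, although the QoE model stays the same size.

The results are worst-case. They assume an exact model, observed aggregation weights, and contexts that do not react within a session. The constants in the upper bound can be exponential in the network size. An efficient version of patchwork sampling remains open.

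## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* On bounded sets, a network is Lipschitz in its input and in its parameters. This gives (a). It also gives (b), by taking a maximal $1/T$-separated subset of $\mathcal F$.

For (c), fix $m$, a hidden unit, and an on/off pattern for the units in earlier layers. These choices make the unit's pre-activation an affine function of $x$. List the zero sets of all nonconstant functions obtained in this way. With $h$ hidden units there are at most $H=Mh2^h$ of them, and we pad the list to length $H$.

Let $S$ be a convex set crossed by none of them. By induction over the layers, each pre-activation agrees on $S$ with one of these affine functions, so it is nonnegative throughout $S$ or nonpositive throughout $S$. Its ReLU therefore acts on $S$ as the identity or as zero. ∎

We use the following form of Chazelle's theorem [15]; see also [16].

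**Hierarchical cutting theorem.** *For each $d$ there are constants $\rho>1$ and $C_d$ with the following property. Given $N\ge\rho^J$ hyperplanes in general position in $\mathbb R^d$, there are families $\Xi_0=\{\mathbb R^d\},\Xi_1,\dots,\Xi_J$ of closed, possibly unbounded simplices such that:*

- *$\Xi_j$ covers $\mathbb R^d$, its members have disjoint interiors, and $|\Xi_j|\le C_d\rho^{jd}$;*
- *for $j\ge1$, each member of $\Xi_j$ lies in a member of $\Xi_{j-1}$;*
- *the interior of each member of $\Xi_j$ meets at most $N\rho^{-j}$ of the hyperplanes.*

*Proof of Lemma 2.* Let $g=\lceil\rho^J\rceil$. Define a distribution $\mu$ on hyperplanes as follows. With probability $1/2$, draw $f\sim\nu$ and a uniform entry of its list. Otherwise draw uniformly from the $d(g+1)$ grid hyperplanes $\{x_i=l/g\}$, $0\le l\le g$.

Choose an integer $N\ge\max\{\rho^J,|\operatorname{supp}\mu|\}$, and take $\lceil N\mu(h)\rceil$ copies of each hyperplane $h$. There are between $N$ and $2N$ copies in all. Perturb them into general position, apply the theorem, and intersect the simplices with $\mathcal X$, discarding empty sets. This gives a tree of compact convex sets in which each internal node is the union of its children.

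Let the perturbation tend to zero. Along a subsequence the shape of the tree is constant and all its sets converge in Hausdorff distance. The limits are convex, and each internal node is still the union of its children. If a hyperplane crosses a limit set, its perturbed copies eventually meet the interior of the corresponding simplex. So each limit set at level $j$ is crossed by $\mu$-mass at most $2\rho^{-j}$.

Send each point of $\mathcal X$ down the tree, always to the first child that contains it. This defines nested partitions of the required sizes. By Lemma 1(c), a cell $U$ at level $j$ has $\nu(\mathcal B(U))\le4H\rho^{-j}$.

Finally, suppose two points of a level-$J$ cell differ by $\ell$ in some coordinate. At least $\ell g-1$ grid hyperplanes strictly separate them. Hence $\ell g-1\le4d(g+1)\rho^{-J}$, and so $\ell\le(1+8d)\rho^{-J}$. ∎

## Appendix B: Proof of Theorem 2

We first bound the true regret by quantities that involve only the weights $\nu_t$.

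**Lemma 3.** *For $0<\eta\le1/2$, the update in Algorithm 1 satisfies*

$$R_T\le2+\frac{1+\log|\mathcal G|}{\eta}+\sum_t\mathbb E\Big[2\,\mathbb E_{f\sim\nu_t}\Delta_t(f)-\frac{Q_t}{8\eta}\operatorname{Var}_{f\sim\nu_t}F_t(f)\Big].$$

*Proof.* Put $u_t(f)=F_t(f)-F_t(f^*)\in[-1,1]$. Let $\xi_t=r_t-F_t(f^*)$ if $Q_t=1$, and $\xi_t=0$ otherwise. Define

$$\ell_t(f)=Q_t\big(u_t(f)^2-2u_t(f)\xi_t\big).$$

This differs from $Q_t(F_t(f)-r_t)^2$ by a term that does not depend on $f$. Hence

$$\nu_{t+1}(f)=\frac{\nu_t(f)\,e^{\eta\Delta_t(f)-\ell_t(f)/2}}{Z_t},\qquad Z_t=\mathbb E_{f\sim\nu_t}e^{\eta\Delta_t(f)-\ell_t(f)/2}.$$

By the Cauchy–Schwarz inequality,

$$\log Z_t\le\tfrac12\log\mathbb E_{f\sim\nu_t}e^{2\eta\Delta_t(f)}+\tfrac12\log\mathbb E_{f\sim\nu_t}e^{-\ell_t(f)}.$$

Since $e^z\le1+2z$ on $[0,1]$, the first term is at most $2\eta\,\mathbb E_{f\sim\nu_t}\Delta_t(f)$.

For the second term, condition on everything before the rating. Hoeffding's lemma gives

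$$\mathbb E\,e^{-\ell_t(f)}\le e^{-Q_tu_t(f)^2/2}\le1-Q_tu_t(f)^2/4.$$

By Jensen's inequality, the conditional mean of the second term is at most

$$-\tfrac18Q_t\,\mathbb E_{f\sim\nu_t}u_t(f)^2\le-\tfrac18Q_t\operatorname{Var}_{f\sim\nu_t}F_t(f).$$

Now take $f^\circ\in\mathcal G$ within $1/T$ of $f^*$. Since $\nu_{T+1}(f^\circ)\le1$,

$$\sum_t\log Z_t\ge\sum_t\big(\eta\Delta_t(f^\circ)-\ell_t(f^\circ)/2\big)-\log|\mathcal G|.$$

Take expectations, and use $\mathbb E\,\ell_t(f^\circ)\le T^{-2}$ and $\Delta_t(f^*)\le\Delta_t(f^\circ)+2/T$. ∎

Next fix a session. Condition on the past and on the session's contexts and weights, and drop the index $t$. Write $\mathbb E_f$ for the average over $f\sim\nu$, and $\mathbb E$ for the expectation over the algorithm's draws in this session.

**Lemma 4.** *Let $\mathcal I=\mathbb E[\operatorname{Var}_{f\sim\nu}F(f)\mid Q=1]$. Then*

$$\mathbb E\,\mathbb E_f\Delta(f)\le C(J+2)\sqrt{n^{d-1}\mathcal I}+Cn^{-2}\,\mathbf 1\{K>n^d\}.$$

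*Proof.* Write $g_f=f-\bar f$ and $\bar m=m_{\bar f}$. For a patch $P$, define

$$G_P(f,\phi)=\sum_{k\in P}w^k\big[g_f(x^k,m_\phi(x^k))-g_f(x^k,\bar m(x^k))\big].$$

Note that $G_P(f,\bar f)=0$. Let $\mathbf G_P$ be the matrix indexed by $f,\phi\in\mathcal A_P$ with entries $\sqrt{\nu(f)\nu(\phi)}\,G_P(f,\phi)$.

**Step 1: the regret is at most a sum of traces.** Fix a segment $k$, and let $P_j$ be its patch at level $j$. For $m\ne\bar m(x^k)$,

$$\Pr(m^k=m)=\frac p{J+2}\sum_j\frac{\nu\{f\in\mathcal A_{P_j}:m_f(x^k)=m\}}{2\delta_j}\le\nu\{f:m_f(x^k)=m\}.$$

The inequality holds because $p\le1/n\le\delta_j$ and the sets $\mathcal A_{P_j}$ are disjoint. Since $\bar m$ maximizes $\bar f$, it follows that

$$\mathbb E\,\bar f(x^k,m^k)\ge\mathbb E_f\,\bar f(x^k,m_f(x^k)).$$

Therefore

$$\mathbb E\,\mathbb E_f\Delta(f)\le\sum_kw^k\,\mathbb E_f\,g_f(x^k,m_f(x^k))=\sum_{j=0}^{J+1}\ \sum_{P\text{ at level }j}\operatorname{tr}\mathbf G_P.\tag{3}$$

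The equality uses $\mathbb E_f\,g_f(x^k,\bar m(x^k))=0$ and the fact that the sets $\mathcal A_{P_j}$ partition $\mathcal G$.

**Step 2: the information bounds the Frobenius norms.** Let $\mathcal I_j$ be the conditional mean of $\operatorname{Var}_{f\sim\nu}F(f)$ given $Q=1$ and level $j$. Then $\mathcal I$ is the average of the $\mathcal I_j$. At level $j$,

$$F(f)-F(\bar f)=\sum_kw^kg_f(x^k,\bar m(x^k))+\sum_PG_P(f,\phi_P).$$

For fixed $f$, the first sum is deterministic and the terms of the second are independent. Each of those terms vanishes with probability at least $1/2$. By the Cauchy–Schwarz inequality, its variance is therefore at least half its second moment.

The second moment of $F(f)-F(\bar f)$ is at least the sum of these variances. Averaging over $f$, and keeping only $f\in\mathcal A_P$ in the term for $P$, gives

$$\mathcal I_j\ge\frac1{4\delta_j}\sum_{P\text{ at level }j}\|\mathbf G_P\|_F^2.\tag{4}$$

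**Step 3: the matrices have nearly constant rank.** Put $D=M(d+1)+1$. Every square matrix satisfies $\operatorname{tr}\mathbf G\le\sqrt{\operatorname{rank}\mathbf G}\,\|\mathbf G\|_F$. The entry $G_P(f,\phi)$ is linear in the restriction of $g_f$ to the contexts of $P$.

At a level $j\le J$, every $f\in\mathcal A_P$ is affine on the cell. These restrictions therefore lie in the span of $\bar f$ and the functions that are affine in $x$ for each $m$, so the rank is at most $D$. For a single-segment patch, the rank is at most $M$. In both cases

$$\operatorname{tr}\mathbf G_P\le\sqrt D\,\|\mathbf G_P\|_F.$$

The remaining case is $j=J+1$ with $K>n^d$. Choose a point $x_P$ of the cell, and replace $g_f(x,m)$ by $g_f(x_P,m)$ in the definition of $G_P$. The resulting matrix has rank at most $M$.

By Lemmas 1(a) and 2, the replacement changes $G_P(f,\phi)$ by at most $Cw(P)/n$, where $w(P)=\sum_{k\in P}w^k$. The trace and the Frobenius norm of the difference matrix are thus at most $C\nu(\mathcal A_P)w(P)/n\le Cw(P)/n^2$ in absolute value. Hence

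$$\operatorname{tr}\mathbf G_P\le\sqrt D\,\|\mathbf G_P\|_F+Cw(P)/n^2.$$

These error terms sum to at most $C/n^2$.

**Step 4: summation.** Let $N_j$ be the number of patches at level $j$. Then $N_j\le C_1\rho^{jd}$ for $j\le J$, and $N_{J+1}\le C_1n^d$. So $N_j\delta_j\le Cn^{d-1}$ at every level. By (4),

$$\sum_{P\text{ at level }j}\|\mathbf G_P\|_F\le\sqrt{4N_j\delta_j\mathcal I_j}\le C\sqrt{n^{d-1}\mathcal I_j}.$$

Combine this with (3) and Step 3, and use $\sum_j\sqrt{\mathcal I_j}\le(J+2)\sqrt{\mathcal I}$. ∎

*Proof of Theorem 2.* Let $\alpha=C(J+2)n^{(d-1)/2}$ be the coefficient of $\sqrt{\mathcal I}$ in Lemma 4. We have

$$2\alpha\sqrt{\mathcal I}-\frac{p\,\mathcal I}{8\eta}\le\frac{8\eta\alpha^2}{p}.$$

Lemmas 1(b), 3 and 4 therefore give

$$R_T\le\frac{C\log T}{\eta}+\frac{C\eta(J+2)^2n^{d-1}T}{p}+\frac{CT}{n^2}\,\mathbf 1\{K>n^d\}.$$

Substitute the value of $\eta$ and use $J+2\le C\log T$. ∎

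## Appendix C: Proof of Proposition 1

We have $n_0\le n\le\rho n_0\le\rho T$. The choice of $p$ gives

$$\sqrt{n^{d-1}T/p}+\lambda pT\le\sqrt{n^dT}+2\big(\lambda n^{d-1}T^2\big)^{1/3}\le C\Psi.$$

If $K>n^d$, then $n_0<K^{1/d}$, and (2) gives $T/n^2\le\Psi$. The claim follows from Theorem 2 and $\Psi\le\Phi$. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

**The hard users.** Let $s=\lfloor d/2\rfloor+1$ and $q=s+2$, so that $2s\ge d+1$. Define

$$\psi(v)=\sum_{i=0}^q(-1)^i\binom qi(v-i)_+ .$$

This function is supported on $[0,q]$ and equals $v$ on $[0,1]$. Its second derivative is the measure of a $q$-th finite difference, which annihilates polynomials of degree below $q$. Integrating by parts twice shows that $\int\psi(v)v^l\,dv=0$ for $0\le l<s$.

Put $b_0=\sqrt d+q$. Draw $\omega=(u,b)$, with $u$ uniform on the unit sphere and $b$ independent and uniform on $[-b_0,b_0]$. Write $\operatorname{avg}_\omega$ for the mean over this draw. For $0<\epsilon\le1$ and $0<a\le a_0\epsilon$, define

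$$\psi_\omega(x)=\psi\Big(\frac{u\cdot x-b}{\epsilon}\Big),$$

$$f_0(x,m)=\frac12-\frac a2\mathbf 1\{m=1\},\qquad f_\omega(x,m)=f_0(x,m)+a\,\psi_\omega(x)\mathbf 1\{m=1\}.$$

Here $a_0>0$ is a sufficiently small constant that depends only on $d$. In particular, all values lie in $[1/4,3/4]$.

These functions belong to $\mathcal F$. Since $|u\cdot x-b-i\epsilon|\le2b_0$, we have

$$\Big(\frac{u\cdot x-b-i\epsilon}{2b_0}-\mathbf 1\{m\ne1\}\Big)_+=\frac{\epsilon}{2b_0}\Big(\frac{u\cdot x-b}{\epsilon}-i\Big)_+\mathbf 1\{m=1\}.$$

The left side is a first-layer unit with weights and bias in $[-1,1]$. One more unit computes $\mathbf 1\{m=1\}$, which makes $q+2=\lfloor d/2\rfloor+5$ units. If $2^{q+1}b_0a_0\le1$, then $f_0$ and $f_\omega$ are affine combinations of these units with coefficients in $[-1,1]$. Any further hidden layers pass this positive value through a single unit.

**Lemma 5 (Decorrelation).** *There is a function $\kappa$ on $\mathbb R^d$, depending only on $d$, such that for all $x,y\in\mathcal X$,*

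$$\operatorname{avg}_\omega\psi_\omega(x)\psi_\omega(y)=\epsilon\,\kappa\Big(\frac{x-y}{\epsilon}\Big).$$

*It satisfies $|\kappa(z)|\le C(1+|z|)^{-d-2}$ and $\int_{\mathbb R^d}\kappa=0$.*

*Proof.* Let $A(v)=\int\psi(y+v)\psi(y)\,dy$. This function is bounded and supported on $[-q,q]$. For $l<2s$, every monomial of $(y'-y)^l$ has degree below $s$ in one of its two variables. Hence

$$\int A(v)v^l\,dv=\iint\psi(y')\psi(y)(y'-y)^l\,dy'\,dy=0.\tag{5}$$

The interval $[-b_0,b_0]$ contains every $b$ with $\psi_\omega(y)\ne0$. Integrating over $b$ therefore gives the stated identity, with $\kappa(z)=\mathbb E_uA(u\cdot z)/(2b_0)$.

For $d=1$, the function $\kappa$ has compact support. For $d\ge2$, the coordinate $u_1$ has a density $h$ that is smooth on $[-1/2,1/2]$. For $|z|\ge2q$, Taylor's theorem and (5) give

$$\mathbb E_uA(u\cdot z)=|z|^{-1}\int A(v)\,h(v/|z|)\,dv=O(|z|^{-2s-1}).$$

This proves the decay, since $2s+1\ge d+2$. In the same way, for every unit vector $u$ and $r\to\infty$,

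$$\int_{\mathbb R^d}A(u\cdot z)e^{-|z|^2/r^2}dz=(\sqrt\pi\,r)^{d-1}\int A(v)e^{-v^2/r^2}dv=O(r^{d-1-2s})\to0.$$

Averaging over $u$ and applying dominated convergence gives $\int\kappa=0$. ∎

Fix an algorithm in the uniform environment. Let $\mathbb P_0$ and $\mathbb P_\omega$ be the laws of the interaction under $f_0$ and $f_\omega$, with expectations $\mathbb E_0$ and $\mathbb E_\omega$. Let $L$ be the supremum of the learning regret over these users, and let $B_0=\mathbb E_0\sum_tQ_t$. The worst-case m-regret is at least $\max\{L,\lambda B_0\}$. Put

$$I_t^k=\mathbf 1\{m_t^k=1\},\qquad\bar I_t=\frac1K\sum_kI_t^k,\qquad\sigma_t^2=\operatorname{avg}_\omega\Big(\frac1K\sum_kI_t^k\psi_\omega(x_t^k)\Big)^2.$$

Under $f_0$, each selection of DNN 1 loses $a/2$. Hence

$$\mathbb E_0\sum_t\bar I_t\le2L/a.\tag{6}$$

**Lemma 6 (Testing).** *There is a constant $c_0>0$, depending only on $d$ and not on $a_0$, such that if $\epsilon KT\ge1$, then*

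$$L\ge c_0a\epsilon T\qquad\text{or}\qquad a^2\,\mathbb E_0\sum_tQ_t\sigma_t^2\ge c_0.$$

*Proof.* By (6), we may assume $\mathbb E_0\sum_t\bar I_t\le T/2$. Define

$$S_\omega=\Big\{x\in\mathcal X:\frac34\le\frac{u\cdot x-b}{\epsilon}\le1\Big\},\qquad X_\omega=\frac1K\sum_{t,k}\mathbf 1\{x_t^k\in S_\omega\}(1-I_t^k).$$

Under $f_\omega$, DNN 1 is better than every other DNN by at least $a/4$ on $S_\omega$. So $L\ge\frac a4\mathbb E_\omega X_\omega$.

A fixed point of $\mathcal X$ lies in $S_\omega$ with probability $\epsilon/(8b_0)$ over $\omega$. Hence

$$\operatorname{avg}_\omega\mathbb E_0X_\omega\ge\frac{\epsilon T}{16b_0}.$$

Each $S_\omega$ has volume at most $C\epsilon$, and $KX_\omega$ is at most the binomial count of contexts in $S_\omega$. Since $\epsilon KT\ge1$, the second moment of $X_\omega$ is at most $C\epsilon^2T^2$ under both laws. The squared Hellinger distance is at most the Kullback–Leibler divergence, so the Cauchy–Schwarz inequality gives

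$$|\mathbb E_0X_\omega-\mathbb E_\omega X_\omega|\le\sqrt{2(\mathbb E_0X_\omega^2+\mathbb E_\omega X_\omega^2)\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)}\le C\epsilon T\sqrt{\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)}.$$

Two Bernoulli laws with means $y,y'\in[1/4,3/4]$ have divergence at most $\frac{16}3(y-y')^2$. By the chain rule,

$$\operatorname{avg}_\omega\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le\tfrac{16}3a^2\,\mathbb E_0\sum_tQ_t\sigma_t^2.$$

Suppose the second alternative fails and $c_0$ is small enough. Jensen's inequality then gives $\operatorname{avg}_\omega\mathbb E_\omega X_\omega\ge\epsilon T/(32b_0)$, and the first alternative follows. ∎

*Proof of Theorem 3.* Define $\epsilon$ by

$$\epsilon^{-d}=\max\Big\{1,\ \frac{n_0^d}{2\log T}\Big\}.\tag{7}$$

Then $\epsilon\ge1/n_0\ge1/K$, so Lemma 6 applies. The function $y/\log(yT)$ increases on $y\ge1$, and $n_0^d\le\min\{K,T\}$. Hence either $\epsilon=1$ or $K\epsilon^d\ge\log(KT)$.

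We claim that in each session, with probability at least $1-1/T$,

$$\max_k\sum_l\Big|\kappa\Big(\frac{x_t^k-x_t^l}{\epsilon}\Big)\Big|\le CK\epsilon^d.\tag{8}$$

This is immediate if $\epsilon=1$. Otherwise fix $k$ and condition on $x_t^k$. The term $l=k$ is at most $C\le CK\epsilon^d$. By Lemma 5, the other terms are independent, are bounded by $C$, and have means at most $C\epsilon^d$. For a large enough constant in (8), a Chernoff bound gives failure probability at most $e^{-K\epsilon^d}\le1/(KT)$. A union bound over $k$ proves the claim.

On the event (8), whichever DNNs are selected,

$$\sigma_t^2=\frac{\epsilon}{K^2}\sum_{k,l}I_t^kI_t^l\,\kappa\Big(\frac{x_t^k-x_t^l}{\epsilon}\Big)\le C\epsilon^{d+1}\bar I_t.$$

Off this event, $\sigma_t^2\le C$. Together with (6), this gives

$$a^2\,\mathbb E_0\sum_tQ_t\sigma_t^2\le Ca^2\epsilon^{d+1}\min\{2L/a,\,B_0\}+Ca^2.$$

Choose $a_0$ so that the last term is at most $c_0/2$. By Lemma 6, for every $0<a\le a_0\epsilon$,

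$$L\ge ca\epsilon T,\qquad\text{or both}\quad L\ge\frac{c}{a\epsilon^{d+1}}\quad\text{and}\quad B_0\ge\frac{c}{a^2\epsilon^{d+1}}.\tag{9}$$

We apply (9) with two values of $a$.

First take $a=a_0(T\epsilon^{d+2})^{-1/2}$. This is at most $a_0\epsilon$, because $\epsilon\ge T^{-1/(d+4)}$. Both alternatives give $L\ge c\sqrt{T\epsilon^{-d}}$.

Next, if $\lambda>0$, take $a=a_0\big(\lambda/(T\epsilon^{d+2})\big)^{1/3}$. This is at most $a_0\epsilon$, because $\epsilon\ge(\lambda/T)^{1/(d+5)}$. Both alternatives give $\max\{L,\lambda B_0\}\ge c(\lambda T^2\epsilon^{1-d})^{1/3}$.

By (7), the larger of these two bounds is at least $c\Psi/\sqrt{\log T}$. The theorem follows from (2). ∎

*Proof of Corollary 1.* Replace (1) by

$$n_0=\min\big\{K^{1/d},\,T^{1/(d+4)},\,B^{1/(d+3)}\big\},\qquad\Psi=\sqrt{n_0^dT}+T\sqrt{n_0^{d-1}/B}.$$

The argument for (2) shows that the claimed rate lies between $\Psi$ and $2\Psi$, and that $T/n_0^2\le\Psi$ if $n_0<K^{1/d}$. For the upper bound, apply Theorem 2 with $n$ the least power of $\rho$ that is at least $n_0$, and with $p=\min\{1/n,B/T\}$.

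For the lower bound, define $\epsilon$ by (7). Then (9) holds as before, and the first choice of $a$ again gives $L\ge c\sqrt{T\epsilon^{-d}}$.

Now take $a=a_1(B\epsilon^{d+1})^{-1/2}$ with a constant $a_1\le a_0$. This is at most $a_0\epsilon$, because $\epsilon\ge B^{-1/(d+3)}$. If $a_1$ is small enough, the second alternative of (9) contradicts $B_0\le B$. Hence $L\ge cT\sqrt{\epsilon^{1-d}/B}$. By (7), the larger of the two bounds is at least $c\Psi/\sqrt{\log T}$. ∎

## Appendix E: Proof of Theorem 4

Use the hard users of Appendix D, with

$$\epsilon=\Big(\frac{\lambda}{VT}\Big)^{1/(d+6)}\in[1/T,1],\qquad a=a_0\epsilon.$$

Given $\pi_t$, the pairs $(x_t^k,I_t^k)$ are independent and identically distributed. For fixed $\omega$, the average $\frac1K\sum_kI_t^k\psi_\omega(x_t^k)$ therefore has conditional mean $\int\pi_t\psi_\omega$ and conditional variance at most $C/K$. Using $(y+y')^2\le2y^2+2y'^2$ and $Q_t\le1$, we obtain

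$$\mathbb E_0\,Q_t\sigma_t^2\le2\,\mathbb E_0\Big[Q_t\operatorname{avg}_\omega\Big(\int\pi_t\psi_\omega\Big)^2\Big]+\frac CK.$$

This holds even if $Q_t$ depends on the session.

Extend $\pi_t$ by zero outside $\mathcal X$. Its variation along each axis-parallel line is at most $V+2$. Shifting one coordinate at a time gives

$$\|\pi_t(\cdot+z)-\pi_t\|_{L^2}^2\le\|\pi_t(\cdot+z)-\pi_t\|_{L^1}\le(V+2)\sum_i|z_i|.$$

By Lemma 5, $\int\kappa=0$ and $\int|\kappa(z)||z|\,dz<\infty$. Hence

$$\begin{aligned}\operatorname{avg}_\omega\Big(\int\pi_t\psi_\omega\Big)^2&=\epsilon\int\kappa(z/\epsilon)\int\pi_t(y+z)\pi_t(y)\,dy\,dz\\&=-\frac\epsilon2\int\kappa(z/\epsilon)\,\|\pi_t(\cdot+z)-\pi_t\|_{L^2}^2\,dz\ \le\ CV\epsilon^{d+2}.\end{aligned}$$

Summing over $t$ and using $K\ge T$ gives

$$a^2\,\mathbb E_0\sum_tQ_t\sigma_t^2\le CV\epsilon^{d+4}B_0+Ca_0^2.$$

For small enough $a_0$, Lemma 6 shows that $L\ge c\epsilon^2T$ or $B_0\ge c/(V\epsilon^{d+4})$. Since $\lambda/(V\epsilon^{d+4})=\epsilon^2T$, the worst-case m-regret is at least $c\epsilon^2T$ in both cases. This is the stated bound. ∎

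## Appendix F: Proof of Proposition 2

The function tanh is holomorphic, bounded and Lipschitz on the strip $|\operatorname{Im}z|\le\pi/4$. Because the architecture is fixed and the weights are bounded, all pre-activations stay in this strip when the input has a small enough imaginary part. So every $f(\cdot,m)$ extends, with a common bound, to a common complex neighborhood of $\mathcal X$.

This neighborhood contains a product of Bernstein ellipses, so the tensor Chebyshev coefficients decay geometrically. Truncate at degree $C\log T$ in each variable. Every $f\in\mathcal F$ is then uniformly within $1/T$ of a fixed linear space of dimension $D\le C\log^dT$. Lemma 1(b) holds as before.

Run Algorithm 1 with a single level and a single patch containing all segments. Take $\mathcal A_P=\mathcal G$, $\delta=1$, $p\in(0,1]$ and $\eta=\frac12\sqrt{p/(DT)}$.

Steps 1 and 2 of Lemma 4 are unchanged. In Step 3, replace each $g_f$ by its approximation in the linear space. This gives a matrix of rank at most $D$, and the difference matrix has trace and Frobenius norm at most $4/T$ in absolute value. Thus

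$$\mathbb E\,\mathbb E_f\Delta(f)\le2\sqrt{D\mathcal I}+8\sqrt D/T.$$

As in the proof of Theorem 2, Lemma 3 gives $R_T\le C\log T\sqrt{DT/p}$. Choosing $p=\min\{1,(\lambda^2T)^{-1/3}\}$ completes the proof. ∎
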